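# Solvability of Nonconvex Equilibrium Problems on the Discrete Cube in $\ell_p$ and the Failure of the Komlós Bound for Lipschitz Operators

Claude

*Autonomous unpublished manuscript*

We study the solvability of Bounkhel's generalized equilibrium problems when the constraint set is the cube $\{-1,1\}^n$ in $\ell_p^n$, $1<p<\infty$, and the bifunction comes from an $L$-Lipschitz operator into the dual space. Let $\rho$ be the parameter of the problem and $r=n^{2/p-1}$ the prox-regularity constant of the cube. We prove that a condition $\rho r\ge cL$, with $c$ independent of $n$, can guarantee a solution if and only if $p>2$. In that case a projection scheme finds one in at most $1+\log_2n$ steps. In Hilbert space the Komlós theorem gives such a condition for affine operators, but we show that none exists for nonlinear ones, even if they are strongly monotone and arbitrarily close to the identity in Lipschitz seminorm. In particular, the Komlós bound fails for odd Lipschitz maps, and almost isometric images of $\mathbb Z^n$ can miss arbitrarily large cubes when $n$ is large.

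## 1. Introduction

Let $X$ be a smooth reflexive Banach space with normalized duality mapping $J:X\to X^*$, and put

$$V(x^*,x)=\|x^*\|^2-2\langle x^*,x\rangle+\|x\|^2,\qquad W(x,y)=\tfrac12\big[V(J(x),y)+V(J(y),x)\big].$$

Given a closed set $C\subset X$, a bifunction $F$, and $\rho\ge0$, Bounkhel [1] proposed three nonconvex versions of the equilibrium problem. Each asks for $\bar x\in C$ such that, for all $x\in C$,

$$F(\bar x,x)+\rho V(J(\bar x),x)\ge0,\tag{GEP1}$$

$$F(\bar x,x)+\rho V(J(x),\bar x)\ge0,\tag{GEP2}$$

$$F(\bar x,x)+\rho W(\bar x,x)\ge0.\tag{GEP3}$$

In a Hilbert space all three become the problem $F(\bar x,x)+\rho\|x-\bar x\|^2\ge0$ of Bounkhel and Al-Sinan [2]. The convergence theorems of [1] assume that a solution exists. For compact convex $C$ and

$$F(x,y)=\langle T(x),y-x\rangle\tag{1}$$

with $T$ continuous, this is true with $\rho=0$ by the Hartman–Stampacchia theorem [3]. For nonconvex $C$ one needs to know how large $\rho$ must be, and whether it has to grow with the dimension.

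We consider this question for the bifunction (1) on the discrete cube $Q_n=\{-1,1\}^n$. The cube is compact and, in Euclidean space, uniformly prox-regular with constant $1$ for every $n$. It is also the set of pure profiles of a game with $n$ players and two actions each. Every point is a solution once $\rho\ge\frac12\max_{Q_n}\|T\|_2$, but this bound grows with $n$ even for the identity operator. The following is known about better bounds.

1. If $T=\nabla f$ is $L$-Lipschitz on Euclidean space, any minimizer of $f$ over $Q_n$ is a solution with $\rho=L/2$.

2. If $T$ is affine, the question belongs to discrepancy theory. Guo, Fang, and Lu [4] recently proved the Komlós conjecture, and with it the conjecture of Beck and Fiala [5]; see also Karingula and Lovett [6]. Their theorem gives a solution with $\rho=3\sqrt{2\pi}\,L$ in every dimension (Proposition 3).

3. For nonlinear $T$, the closest work known to us is that of Azrieli and Shmaya [7] on Lipschitz games. It corresponds to operators that are Lipschitz from $\ell_1^n$ to $\ell_\infty^n$. There the error is at most of order $\sqrt{n\log n}$, and linear examples already force order $\sqrt n$.

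4. Nonadditive versions of the Beck–Fiala problem are studied in [8] for coverage functions.

Items 1 and 2 suggest that $\rho=cL$ should suffice for every Lipschitz operator in Hilbert space. This would be a nonlinear Komlós theorem. Our main result is that it is false. For every $h\ge1$ we construct an odd $1$-Lipschitz map $S$ of a Euclidean space $\mathbb R^n$ such that

$$\max_i x_iS_i(x)\ge\tfrac12\sqrt h\qquad\forall x\in Q_n.\tag{2}$$

We then determine all pairs $(p,q)$ for which operators on the cube that are Lipschitz from $\ell_p$ to $\ell_q$ admit a dimension-free bound (Theorem 8). For (GEP1)–(GEP3) on the cube of $\ell_p^n$, the answer is $p>2$ (Theorem 9), whereas for affine operators it is $p\ge2$.

The construction is based on a hat-guessing game; see [9] for such games. It borrows two familiar devices: a syndrome that names one player, as in the Hamming-code solution of Ebert's hat problem [10], and the folklore checksum strategy. We combine them so that some player is always right, while a change of one sign alters at most three guesses.

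## 2. Main Results

Let $d(x,y)$ be the number of coordinates in which $x,y\in Q_n$ differ. We write $e_1,\dots,e_n$ for the standard basis, $\mathbf 1=(1,\dots,1)$, and $p'$ for the exponent conjugate to $p$. For $T:Q_n\to\mathbb R^n$ and $1\le p,q\le\infty$, set

$$R(T)=\min_{x\in Q_n}\max_{i}x_iT_i(x),$$

$$K_{p,q}(n)=\sup\big\{R(T):\ \|T(x)-T(y)\|_q\le\|x-y\|_p\ \ \forall x,y\in Q_n\big\}.$$

Adding a dummy coordinate with $T_i=0$ shows that $K_{p,q}(n)$ is nondecreasing in $n$.

Part 1 of the next lemma is [4, Theorem 1.1]. Part 2 follows by the rounding argument of Lovász, Spencer, and Vesztergombi [11]. We use the lemma only for affine operators.

**Lemma 1.** *Let $\kappa=3\sqrt{2\pi}$.*

1. *If $v_1,\dots,v_n\in\mathbb R^m$ and $\|v_j\|_2\le1$, then $\|\sum_jx_jv_j\|_\infty\le\kappa$ for some $x\in Q_n$.*
2. *If $v_1,\dots,v_n$ lie in the unit ball of $\ell_2$ and $w\in\mathbb R^n$, there is $z\in\mathbb Z^n$ with $\lfloor w_j\rfloor\le z_j\le\lceil w_j\rceil$ and $\|\sum_j(z_j-w_j)v_j\|_\infty\le\kappa$.*

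*Proof of Part 2.* There are finitely many candidates for $z$, so by approximation we may assume that the $v_j$ are finitely supported and that $2^kw\in\mathbb Z^n$ for some $k$. If $k\ge1$, apply Part 1 to the indices for which $2^kw_j$ is odd, and move these $w_j$ by $\pm2^{-k}$ according to the signs obtained. This lowers $k$ by one, keeps each coordinate between its original floor and ceiling, and causes an error of at most $\kappa2^{-k}$. Repeat and add the errors. $\square$

Recall from [1] that $C$ is *$V$-uniformly prox-regular with constant $r$* if $\langle x^*,y-x\rangle\le V(J(x),y)/(2r)$ for all $x,y\in C$ and every unit proximal normal $x^*$ to $C$ at $x$.

**Proposition 2.** *Let $1<p<\infty$, $X=\ell_p^n$, $C=Q_n$, and $r=n^{2/p-1}$. Then $C$ is $V$-uniformly prox-regular with constant $r$. For the bifunction (1), each of (GEP1)–(GEP3) is equivalent to*

$$\max_i\bar x_iT_i(\bar x)\le2\rho r.\tag{3}$$

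*Thus these problems are solvable if and only if $R(T)\le2\rho r$.*

*Proof.* For $x,y\in C$ we have $\|x\|_p^2=rn$ and $J(x)=rx$. Hence

$$V(J(x),y)=2rn-2r\big(n-2d(x,y)\big)=4r\,d(x,y),$$

which is symmetric in $x$ and $y$. Every unit functional $x^*$ satisfies $\langle x^*,y-x\rangle\le2d(x,y)^{1/p}\le2d(x,y)$, and this proves the first assertion. If $x$ differs from $\bar x$ exactly on the set $D$, the left side of each problem equals $\sum_{i\in D}(4\rho r-2\bar x_iT_i(\bar x))$. This is nonnegative for all $D$ exactly when (3) holds. $\square$

We first treat affine operators. Part 2 below is a version of the random-matrix example of [7].

**Proposition 3.**

1. *If $T(x)=Ax+b$, then $R(T)\le2\kappa\max_j\|Ae_j\|_2$.*
2. *If $1<p<2$, then $R(T)$ is unbounded over all dimensions and all linear $T$ with $\|T\|_{\ell_p\to\ell_{p'}}\le1$.*

*Proof.* (1) By [3], the variational inequality for $T$ on $[-1,1]^n$ has a solution $y$. Thus $T_i(y)=0$ if $|y_i|<1$, and $y_iT_i(y)\le0$ otherwise. Lemma 1, applied to $w=(y+\mathbf 1)/2$, gives $x\in Q_n$ that agrees with $y$ wherever $|y_i|=1$ and satisfies $\|A(x-y)\|_\infty\le2\kappa\max_j\|Ae_j\|_2$. Since $x_iT_i(y)\le0$ for all $i$, the bound follows.

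(2) Let $B$ be a $k\times k$ matrix of independent random signs, let $T(u,v)=(Bv,-B^{\mathsf T}u)$, and put $c=1/500$. For fixed $(u,v)\in Q_{2k}$, the numbers $Z_i=u_i(Bv)_i$ are independent sums of $k$ random signs.

Suppose that the maximum in the definition of $R(T)$ is at most $c\sqrt k$ at $(u,v)$. Then $Z_i\le c\sqrt k$ for all $i$ and $\sum_iZ_i\ge-ck^{3/2}$. So $\sum_i|Z_i|\le3ck^{3/2}$, and at least half of the indices satisfy $|Z_i|\le6c\sqrt k$. For large $k$, a given index does so with probability at most $6c+k^{-1/2}\le7c$. Consequently

$$\mathbb P\big(R(T)\le c\sqrt k\big)\le4^k2^k(7c)^{k/2}\longrightarrow0.$$

With probability tending to one, $\|B\|_{2\to2}\le C_0\sqrt k$ for an absolute constant $C_0$ [12, Theorem 4.4.5]. Since $\|T\|_{1\to\infty}=1$, the Riesz–Thorin theorem then gives $\|T\|_{p\to p'}\le(C_0\sqrt k)^{2/p'}=o(\sqrt k)$. $\square$

Now let $T$ be $L$-Lipschitz from $(Q_n,\|\cdot\|_p)$ to $\ell_q^n$, where $L>0$, $1\le q\le p\le\infty$, and $q<\infty$. Put $\alpha=1/q-1/p$. Starting from any $x^0\in Q_n$ and $\theta_0=L$, consider the scheme

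$$
\begin{aligned}
&x^{k+1}_i=\begin{cases}-x_i^k&\text{if }x_i^kT_i(x^k)>\theta_k,\\ x_i^k&\text{otherwise,}\end{cases}
\qquad d_k=d(x^k,x^{k+1}),\\
&\text{stop if }d_k=0;\ \text{ otherwise put }\ \theta_{k+1}=\theta_k+4Ld_k^{-\alpha}.
\end{aligned}\tag{PS}
$$

In the setting of Proposition 2, $x^{k+1}$ minimizes $V(J(x^k)-\lambda_kT(x^k),\cdot)$ over $C$, where $\lambda_k=r/\theta_k$. So (PS) is Alber's generalized projection method [13] with adaptive step sizes.

**Proposition 4.** *Under these assumptions, (PS) stops at an index $N\le1+\log_2n$, and*

$$\max_ix_i^NT_i(x^N)\le\begin{cases}L\Big(1+\dfrac4{1-2^{-\alpha}}\Big)&\text{if }q<p,\\[2mm] L(5+4\log_2n)&\text{if }q=p.\end{cases}$$

*Proof.* Suppose $d_k\ge1$. By construction, $x_i^{k+1}T_i(x^k)\le\theta_k$ for every $i$. A coordinate changed at the next step therefore satisfies $|T_i(x^{k+1})-T_i(x^k)|>4Ld_k^{-\alpha}$. It follows that

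$$4Ld_k^{-\alpha}d_{k+1}^{1/q}\le\|T(x^{k+1})-T(x^k)\|_q\le2Ld_k^{1/p},$$

and so $d_{k+1}\le d_k/2$. This bounds $N$ and shows that $d_{N-1-j}\ge2^j$ for $0\le j<N$. At termination,

$$\max_ix_i^NT_i(x^N)\le\theta_N\le L+4L\sum_{j=0}^{N-1}2^{-\alpha j}.\qquad\square$$

We turn to the counterexample. To raise $R(T)$ by one, we take many copies of $T$ and, at each point, add one to a largest violation in some copy. If the term added to a copy depended on the variables of that copy, its variation could reinforce that of $T$, and the Lipschitz constant could grow as fast as $R(T)$. We therefore compute the added term from the other copies only.

**Definition 5.** Let $P$ be a finite set of *players*. A *profile* is a family $x=(x_a)_{a\in P}$ of *states* $x_a\in Q_n$, regarded as a point of $Q_{n|P|}$. A *guessing rule* is a family of maps $g_a:Q_n^P\to Q_n\cup\{0\}$ such that $g_a(x)$ does not depend on $x_a$. Player $a$ *passes* if $g_a(x)=0$ and is *right* if $g_a(x)=x_a$.

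**Proposition 6.** *Let $n\ge2$ and $k=n+2^{n^2}+1$. There are a set of $k2^{nk}$ players, divided into guards and workers, and a guessing rule with the following properties.*

1. *At every profile some player is right.*
2. *At every profile all workers but at most one pass.*
3. *If two profiles differ in a single sign, at most one guard guesses differently at them.*
4. *Every $g_a$ is odd.*

*Proof.* We regard each cube as a group under coordinatewise multiplication. Its identity is $\mathbf 1$, and every element is its own inverse. We write $u(j)$ for the $j$th sign of a state $u$.

*Step 1: one team.* A team has $k$ players: $n$ guards, numbered $1,\dots,n$, and $2^{n^2}+1$ workers. Each worker $b$ has a fixed label $(\lambda_b^1,\dots,\lambda_b^n)\in(Q_n)^n$. There is one *regular* worker for each possible label, and one extra worker with label $(-\mathbf 1,\dots,-\mathbf 1)$.

Let $G=(Q_n)^k$ be the group of states of a team. For $\xi\in G$, guard $j$ guesses

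$$\varphi_j(\xi)=\prod_{\text{workers }b:\ \xi_b(j)=-1}\lambda_b^j\ \in Q_n.\tag{4}$$

This guess depends only on the $j$th signs of the workers. Put $s_j(\xi)=\xi_j\varphi_j(\xi)$, where $\xi_j$ is the state of guard $j$. That guard is right exactly when $s_j(\xi)=\mathbf 1$. Call $\xi$ *free* if no guard is right, and let $b(\xi)$ be the regular worker with label $(s_1(\xi),\dots,s_n(\xi))$. We claim that

$$\text{if }\xi'\ne\xi\text{ differs from }\xi\text{ only in the state of }b(\xi),\text{ then }\xi'\text{ is not free.}\tag{5}$$

Indeed, suppose the $j$th sign of $b(\xi)$ has changed. By (4), $\varphi_j$ is multiplied by $s_j(\xi)$, and so $s_j(\xi')=s_j(\xi)^2=\mathbf 1$.

*Step 2: many teams.* Take one team for each $m\in G$, which gives $k2^{nk}$ players. Write $x^m\in G$ for the state of team $m$ in the profile $x$. The guards of each team guess by (4), using that team's state. This proves Property 3.

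Call $x$ free if every $x^m$ is free. For such a profile put

$$c(x)=\prod_{m\in G}x^m\in G.$$

Let $a(x)$ be the worker $b(x^{c(x)})$ of team $c(x)$, and let $D(x)$ be the set of profiles that agree with $x$ at all players other than $a(x)$.

The sets $D(x)$, for $x$ free, are pairwise disjoint. To see this, we recover $x$ from any $y\in D(x)$. If $y$ is free, then $y=x$ by (5). If $y$ is not free, exactly one of its teams, say $m$, is not free, and $m=c(x)$. All other teams have the same state in $x$ as in $y$. The equation $c(x)=m$ then determines the remaining one:

$$x^m=m\prod_{m'\ne m}y^{m'}.$$

We may therefore define the guess of a worker $a$ by

$$g_a(y)=\begin{cases}x_a&\text{if }y\in D(x)\text{ for a free }x\text{ with }a(x)=a,\\0&\text{otherwise.}\end{cases}$$

When $a(x)=a$, membership of $y$ in $D(x)$ does not depend on $y_a$. Hence neither does $g_a(y)$, and we have a guessing rule. Disjointness gives Property 2. At a free profile $x$ the worker $a(x)$ is right, and at any other profile a guard is right. This gives Property 1.

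*Step 3: oddness.* We have $\varphi_j(\xi)\varphi_j(-\xi)=\prod_b\lambda_b^j$, the product being over all workers of the team. In each coordinate the regular workers contribute $2^{n^2-1}$ minus signs, an even number, and the extra worker contributes one more. Thus $\varphi_j(-\xi)=-\varphi_j(\xi)$ and $s_j(-\xi)=s_j(\xi)$.

So $-x$ is free whenever $x$ is. Since $|G|$ is even, $c(-x)=c(x)$. Consequently $a(-x)=a(x)$ and $D(-x)=-D(x)$, and Property 4 follows. $\square$

We can now prove the main theorem. Define $E_0=1$, $E_{j+1}=2^{E_j}$, and $\log^*n=\min\{j:E_j\ge n\}$.

**Theorem 7.** *For every integer $h\ge0$ there are $n_h\le E_{4h+1}$ and an odd map $T^h:Q_{n_h}\to\mathbb Z^{n_h}$ such that:*

1. *$R(T^h)\ge h$, and $\|T^h(x)\|_\infty\le h$ for all $x$;*
2. *if $x$ and $y$ differ only in coordinate $j$, then $T^h_j(x)=T^h_j(y)$ and*
$$\|T^h(x)-T^h(y)\|_\infty\le2,\qquad\|T^h(x)-T^h(y)\|_1\le4h;$$
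3. *$\|T^h(x)-T^h(y)\|_2\le2\sqrt h\,\|x-y\|_2$ for all $x,y$.*

*Proof.* Take $n_0=2$ and $T^0=0$. Suppose that $T=T^h$ has been constructed in dimension $n=n_h\ge2$. For $u\in Q_n$ choose an index $i=i(u)$ with $u(i)T_i(u)\ge h$. Since $T$ is odd, we can arrange that $i(-u)=i(u)$. Put

$$\omega(u)=u(i(u))\,e_{i(u)},\qquad\omega(0)=0.$$

Let $P$ and $(g_a)$ be given by Proposition 6, and let $n_{h+1}=n|P|$. Define the block of $T^{h+1}$ belonging to player $a$ by

$$T^{h+1}(x)_a=T(x_a)+U_a(x),\qquad U_a(x)=\omega(g_a(x)).\tag{6}$$

This map is odd and integer-valued, and its entries are at most $h+1$ in absolute value. At any profile $x$, choose a player $a$ who is right and put $i=i(x_a)$. The $i$th entry of $U_a(x)$ is then $x_a(i)$. So the product of $x_a(i)$ with the $i$th entry of (6) is at least $h+1$. This proves Assertion 1.

Suppose next that $x$ and $y$ differ in one sign, belonging to player $a$. By Property 3 of Proposition 6, the guards contribute at most $2$ to $\|U(x)-U(y)\|_1$. By Property 2, so do the workers. Hence

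$$\|U(x)-U(y)\|_1\le4.\tag{7}$$

In block $a$ only the first term of (6) changes, because $g_a$ does not depend on $x_a$. In every other block only the second term changes, and each of its entries changes by at most $2$. Assertion 2 now follows from (7) and the induction hypothesis.

For arbitrary profiles $x,y$, put

$$d_a=d(x_a,y_a),\qquad d=\sum_ad_a,\qquad v_a=T(x_a)-T(y_a),\qquad w_a=U_a(x)-U_a(y).$$

Assertions 2 and 3 for $T$ give $\|v_a\|_\infty\le2d_a$ and $\|v_a\|_2^2\le16hd_a$. Also $\|w_a\|_1\le2$, and (7), summed along a shortest path from $x$ to $y$, gives $\sum_a\|w_a\|_1\le4d$. Therefore

$$
\begin{aligned}
\|T^{h+1}(x)-T^{h+1}(y)\|_2^2
&\le\sum_a\Big(\|v_a\|_2^2+2\|v_a\|_\infty\|w_a\|_1+\|w_a\|_1^2\Big)\\
&\le16hd+8d+8d=4(h+1)\|x-y\|_2^2.
\end{aligned}
$$

This is Assertion 3. Finally, with $k$ as in Proposition 6, we have $nk\le2^{n^2+n}$ and $n^2+n+1\le2^{2^n}$. Thus

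$$n_{h+1}=nk2^{nk}\le2^{2^{n^2+n+1}}\le2^{2^{2^{2^n}}}\le E_{4h+5}.\qquad\square$$

For $h\ge1$, Kirszbraun's theorem [14] extends $T^h/(2\sqrt h)$ to a $1$-Lipschitz map of the Euclidean space $\mathbb R^{n_h}$. Let $S^h$ be the odd part of this extension. It is still a $1$-Lipschitz extension, and it satisfies (2). In particular, $\|S^h(x)\|_\infty\ge\sqrt h/2$ at every sign vector $x$. By Lemma 1, a linear $1$-Lipschitz map has sup norm at most $\kappa$ at some sign vector.

**Theorem 8.** *Let $1\le p,q\le\infty$. Then $\sup_nK_{p,q}(n)<\infty$ if and only if $q<p$ or $p=q\in\{1,\infty\}$. Moreover, for $n\ge3$,*

$$\frac12\Big\lfloor\frac{\log^*n-2}{4}\Big\rfloor^{1/2}\le K_{2,2}(n)\le5+4\log_2n.\tag{8}$$

*Proof.* We distinguish four cases. In the first three, $T$ is $1$-Lipschitz.

*Case 1: $q<p$.* Apply Proposition 4.

*Case 2: $p=q=\infty$.* Fix $y\in Q_n$ and choose $x\in Q_n$ with $x_iT_i(y)\le0$ for all $i$. Since $\|T(x)-T(y)\|_\infty\le2$, we obtain $R(T)\le2$.

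*Case 3: $p=q=1$.* We show more generally that

$$R(T)\le t\quad\text{if }\ \|T(x)-T(y)\|_1\le t\ \text{ whenever }d(x,y)=1.\tag{9}$$

Let $x$ minimize $\Phi(x)=\sum_i\max\{x_iT_i(x),0\}$. Suppose that $x_jT_j(x)>t$, and let $y$ be $x$ with its $j$th sign changed. Then

$$\Phi(y)\le\sum_i\max\{y_iT_i(x),0\}+t=\Phi(x)-x_jT_j(x)+t<\Phi(x),$$

a contradiction. Hence (9) holds, and $K_{1,1}(n)\le2$.

*Case 4: all remaining pairs.* Choose $s\in[p,q]$ with $1<s<\infty$. Then $K_{p,q}(n)\ge K_{s,s}(n)$. Let $h\ge1$ and $v=T^h(x)-T^h(y)$. The entries of $v$ are integers of absolute value at most $2h$, and $\|v\|_2^2\le16h\,d(x,y)$. It follows that

$$\|v\|_s^s\le16h\,(2h)^{\max\{s-2,0\}}\,d(x,y).$$

So the Lipschitz constant of $T^h$ from $\ell_s$ to $\ell_s$ is $O(h^{\max\{1/s,1/s'\}})=o(h)$, while $R(T^h)\ge h$. Hence $K_{s,s}(n)$ is unbounded.

The upper bound in (8) is Proposition 4. For the lower bound, take $h=\lfloor(\log^*n-2)/4\rfloor$ and note that $n_h\le E_{\log^*n-1}<n$. $\square$

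For the equilibrium problems of Section 1, these results read as follows.

**Theorem 9.** *Let $1<p<\infty$, $X=\ell_p^n$, $C=Q_n$, $r=n^{2/p-1}$, and let $F$ be given by (1).*

1. *Suppose that $p>2$ and that $T:C\to X^*$ is $L$-Lipschitz, $L>0$. If*
$$\rho r\ge L\Big(\frac12+\frac2{1-2^{2/p-1}}\Big),$$
*then (PS), with $q=p'$, reaches a common solution of (GEP1)–(GEP3) in at most $1+\log_2n$ steps.*
2. *Suppose that $p\le2$. For all $M>0$ and $\varepsilon\in(0,1)$ there are a dimension $n$ and a $(1+\varepsilon)$-Lipschitz operator $T:X\to X^*$ for which none of (GEP1)–(GEP3) has a solution when $\rho r\le M$. In addition, $T-I$ is $\varepsilon$-Lipschitz in the Euclidean norm, so that*
$$\langle T(x)-T(y),x-y\rangle\ge(1-\varepsilon)\|x-y\|_2^2.$$

*Proof.* Part 1 follows from Propositions 2 and 4 with $\alpha=1-2/p$. For Part 2 take $T=I+\varepsilon S^h$. Since $p\le2\le p'$, its Lipschitz constant from $\ell_p$ to $\ell_{p'}$ is at most its Euclidean one. By (2), $R(T)\ge1+\varepsilon\sqrt h/2$, which exceeds $2M$ for large $h$. Now apply Proposition 2. $\square$

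The contrast between affine and nonlinear operators also appears on one fixed set. Let $\Lambda$ be the set of integer sequences in $\ell_2$. Its points are at mutual distance at least $1$, so it is uniformly prox-regular with constant $1/2$.

**Corollary 10.** *Consider (GEP1)–(GEP3) with $X=\ell_2$, $C=\Lambda$, and the bifunction (1).*

1. *If $T(x)=Ax+b$ with $A$ bounded and strongly monotone, there is a solution for every $\rho>\kappa\|A\|$.*
2. *For all $\rho>0$ and $\varepsilon\in(0,1)$ there are $n$ and a homeomorphism $\Psi$ of $\mathbb R^n$ such that $\Psi-I$ is $\varepsilon$-Lipschitz in the Euclidean norm and*
$$\Psi(\mathbb Z^n)\cap[-\rho,\rho]^n=\emptyset.$$
*For the strongly monotone Lipschitz operator $T=\Psi\oplus I$ on $\ell_2$, the problems with parameter $\rho$ have no solution.*

*Proof.* A point $\bar x\in\Lambda$ is a solution if and only if $\|T(\bar x)\|_\infty\le\rho$. Necessity follows by testing with $\bar x\pm e_i$. Sufficiency follows from $\|z\|_1\le\|z\|_2^2$ for $z\in\Lambda$.

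(1) The operator $A$ is invertible, so there is a finitely supported $w$ with $\|T(w)\|_2<\rho-\kappa\|A\|$. Lemma 1 gives $\bar x\in\Lambda$ with $\|A(\bar x-w)\|_\infty\le\kappa\|A\|$.

(2) Let $n=n_h$, let $\Pi$ be the Euclidean projection onto $[-1,1]^n$, and put

$$\Psi(x)=x+\tfrac12\mathbf 1+\tfrac\varepsilon2S^h\big(\Pi(2x+\mathbf 1)\big).$$

Then $\Psi-I$ is $\varepsilon$-Lipschitz, and $\Psi$ is a homeomorphism by the contraction principle. For $x\in\mathbb Z^n$, the point $u=\Pi(2x+\mathbf 1)$ is the sign vector of $x+\frac12\mathbf 1$. By (2), some $i$ satisfies $u_i\Psi_i(x)\ge\frac12+\varepsilon\sqrt h/4$. Choose $h$ so that this exceeds $\rho$. $\square$

The same construction gives the exact order in a nonlinear Beck–Fiala problem.

**Corollary 11.** *For an integer $t\ge1$, let $\beta(t)$ be the supremum of $R(T)$ over all $n$ and all $T:Q_n\to\mathbb R^n$ such that a change of one sign alters at most $t$ entries of $T$, each by at most $1$. The set of altered entries may depend on the point. Then*

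$$\tfrac12\lfloor t/4\rfloor\le\beta(t)\le t,$$

*and the lower bound holds already for odd maps. Affine maps in this class satisfy $R(T)\le\kappa\sqrt t$.*

*Proof.* The upper bound is (9). Since $T^h$ is integer-valued, Assertion 2 of Theorem 7 shows that $T^h/2$ belongs to the class when $4h\le t$. This gives the lower bound. The columns of an affine map in the class have Euclidean norm at most $\sqrt t/2$, so Proposition 3 applies. $\square$

**Remark 12.** Give player $i$ the cost $x_iT_i^h(x)/2$. By Theorem 7, this defines a game with two actions per player in which a unilateral deviation changes the costs of at most $4h$ other players, each by at most $1$. Nevertheless, at every pure profile some player can lower their own cost by at least $h$.

**Remark 13.** We have not determined the growth of $K_{2,2}(n)$ between the two bounds in (8). Our examples also use essentially that the entries affected by a variable depend on the point, so they say nothing about operators with a fixed sparse pattern of dependence. Finally, Theorem 9 does not conflict with [1, Theorem 12], which assumes solvability and a lower bound on $\rho$ involving the size of $T$. It shows that in Hilbert space solvability cannot be deduced from any lower bound on $\rho$ that involves only the Lipschitz constant of $T$, its modulus of strong monotonicity, and the prox-regularity constant, even on a product of two-point sets.
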